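\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\odds}{\mathrm{odds}}
\newcommand{\prog}{\mathrm{prog}}

\title{Optimal Complexity in Decentralized Learning over\\ Networks with Recurring Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a static undirected network with spectral gap $1/\chi$, a step of decentralized learning costs about $\sqrt\chi$ communication rounds. On a time-varying network it costs about $\chi$. The sun-shaped networks that prove the second bound cycle through about $\chi$ different graphs. We ask what the cost is when only $m$ graphs occur and the nodes know which one is active.

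For averaging we answer the question exactly. For every switching schedule, the minimax error factor is the reciprocal of one entry of a product of hyperbolic rotations. An online gossip method attains it, and no protocol does better in the worst case, even with unlimited messages and knowledge of the future. Over all schedules, the optimal linear rate $\rho$ solves $\beta=(\rho+\rho^m)/(1+\rho^{m+1})$, where $\beta=1-1/\chi$. The cost of the network is therefore $\Theta(\min\{\sqrt{m\chi},\chi\})$, and acceleration survives arbitrary switching among any $o(\chi)$ graphs. We show that the same quantity governs non-convex stochastic optimization, up to logarithmic terms, whenever the number of nodes is at least that large.
\end{abstract}

\section{Introduction}

\noindent\textbf{Decentralized optimization.}
In decentralized learning, $n$ nodes minimize the mean of their losses by exchanging vectors with their neighbors. The network enters the complexity through the time needed to compute an approximate average. This time is usually expressed in terms of $\chi=1/(1-\beta)$, where $\beta$ is the factor by which one gossip step contracts disagreement.

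\vspace{1mm}
\noindent\textbf{Recurring communication patterns.}
A network can change completely in every round and still use few topologies. This happens when a switch rotates through a list of configurations, when radios follow a periodic frame, or when nodes move along periodic routes. The usual time-varying model treats each round as a new graph and makes no use of such repetitions.

\vspace{1mm}
\noindent\textbf{Prior results in theoretical limits.}
For a static symmetric weight matrix the optimal network factor is $\sqrt\chi$, both for strongly convex problems \cite{scaman} and for non-convex stochastic ones \cite{lu,yuan}. For time-varying networks it is $\chi$, as shown by Kovalev et al.\ \cite{kovalev} in the strongly convex case and by Huang and Yuan \cite{hy} in the non-convex stochastic case. Huang and Yuan move the center of a sun-shaped graph through $\Theta(\chi)$ disjoint sets of nodes. A message is delayed until the center returns, so the effective distance in their construction is its period plus one. This leaves open what shorter periods can do. With $m$ topologies, one can either gossip without acceleration or run Chebyshev acceleration on a single topology and discard the other rounds. These options give the factor $\min\{\chi,m\sqrt\chi\}$, and we know of no better bound in the literature.

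\vspace{1mm}
\noindent\textbf{Challenges.}
Chebyshev acceleration is analyzed in an eigenbasis of the weight matrix. Different topologies share no eigenbasis, and momentum gathered on one can be unstable on the next. An optimal method must nevertheless profit from all rounds, without knowing the order in which the topologies will come. For the lower bound, a graph that is used many times must obstruct a message at many places while keeping its spectral gap.

\vspace{1mm}
\noindent\textbf{Main results.}
Throughout, $D=\min\{\sqrt{m\chi},\chi\}$.
\begin{itemize}
\item We attach to each schedule $\omega$ an explicit number $\Gamma(\omega)$, its \emph{gain}, and prove that the minimax error factor of averaging is exactly $1/\Gamma(\omega)$ (Theorems \ref{thm:avg-lower} and \ref{thm:avg-upper}). The optimal method, \emph{interleaved Chebyshev gossip}, keeps a separate memory for each topology and uses one gossip step per round.
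\item We find the optimal linear rate under arbitrary switching among $m$ topologies. Round robin is the worst schedule, up to a factor of two in the error at every horizon. Accuracy $\varepsilon$ takes $\Theta(D\ln(1/\varepsilon))$ rounds when $\beta\ge1/2$ and $\varepsilon\le1/2$ (Theorem \ref{thm:gain}).
\item We show that $D$ is the network factor of non-convex stochastic optimization for every fixed $n\ge D$, up to logarithmic terms (Theorems \ref{thm:opt-lower} and \ref{thm:opt-upper}). The hard networks are chains of sun-shaped graphs.
\end{itemize}
Table \ref{tab} compares the bounds. At $m=\sqrt\chi$, for example, the earlier bounds place the network factor between $\chi^{1/2}$ and $\chi$, and its true order is $\chi^{3/4}$.

\begin{table}[t]
\centering
\caption{\small Network factors in non-convex stochastic optimization with $m$ symmetric weight matrices. A factor $F$ stands for $\Delta L\sigma^2/(n\epsilon^4)+F\Delta L/\epsilon^2$ rounds, with constants and logarithmic terms omitted. The lower bounds assume $n=\Omega(F)$.}
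\label{tab}
\vspace{1mm}
\begin{tabular}{llll}
\toprule
\textbf{Bound} & \textbf{Reference} & \textbf{Topologies} & \textbf{Network factor}\\
\midrule
Lower & Yuan et al.\ \cite{yuan} & $m=1$ & $\sqrt\chi$\\
 & Huang and Yuan \cite{hy} & $m=\Omega(\chi)$ & $\chi$\\
 & Theorem \ref{thm:opt-lower} & any $m$ & $\min\{\sqrt{m\chi},\chi\}$\\
\midrule
Upper & DeTAG \cite{lu}, MG-DSGD \cite{yuan} & $m=1$ & $\sqrt\chi$\\
 & the same, on one topology & any $m$ & $m\sqrt\chi$\\
 & MC-DSGT \cite{hy} & any $m$ & $\chi$\\
 & IC-DSGT (Theorem \ref{thm:opt-upper}) & any $m$ & $\min\{\sqrt{m\chi},\chi\}$\\
\bottomrule
\end{tabular}
\end{table}

\vspace{1mm}
\noindent\textbf{Other related works.}
Earlier accelerated rates on changing networks restrict how the network changes. They assume rare changes \cite{rogozin}, a persistent connected subgraph \cite{metelev1}, or Markovian changes \cite{metelev2}. Montijano et al.\ \cite{montijano} give sufficient conditions for a Chebyshev iteration to converge under switching. Closest to our averaging result is the work of Dvinskikh et al.\ \cite{wave}. They restart the Chebyshev recursion and obtain the factor $\sqrt\chi+\chi/\tau$ when changes are detected and at least $\tau$ rounds apart, and they also treat small drift in operator norm. Both of their bounds are of order $\chi$ when the matrix changes substantially in every round.

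Several of our tools are classical. For $m=1$ our gossip method is the Chebyshev semi-iteration \cite{golub}, and inequality \eqref{eq:sep} below is the polynomial bound on distances in a graph \cite{cfm,vdh}. A single step of the method is the unitary dilation of a contraction \cite{halmos}, in coordinates that avoid square roots. The idea of interleaving such steps, each with a private register, has a counterpart in quantum query algorithms \cite{bjy}. Our comparison of an arbitrary schedule with round robin resembles the proof of the Moore bound for irregular graphs \cite{ahl}. The passage from averaging and distance bounds to optimization follows \cite{lu,yuan,hy}.

\section{Problem setup}

\noindent\textbf{Problem setup.}
Node $i\in[n]$ holds $f_i:\RR^d\to\RR$, and $f=\frac1n\sum_if_i$. Starting from $x^{(0)}=0$, the nodes seek a point $\hat x$ with $\EE\|\nabla f(\hat x)\|^2\le\epsilon^2$.

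\paragraph{Assumptions.} The functions and oracles are those of \cite{hy}.
\begin{itemize}
\item \textbf{Functions and oracles.}
\begin{assumption}\label{asp:f}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. Each oracle call of node $i$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i$ with variance at most $\sigma^2$.
\end{assumption}

\item \textbf{Network class.} There are $m$ undirected graphs $G_1,\dots,G_m$ on $[n]$. A \emph{schedule} $\omega=(\omega_1,\omega_2,\dots)$ with entries in $[m]$ activates $G_{\omega_t}$ in round $t$. \emph{Round robin} is the schedule $1,2,\dots,m,1,2,\dots$.
\begin{assumption}\label{asp:w}
Each $G_j$ has a real symmetric weight matrix $W_j$ whose off-diagonal entries vanish outside its edges. With $J=\one\one^\top/n$, we have $W_j\one=\one$ and $\|W_j-J\|_2\le\beta_j$ for a known $\beta_j\in(0,1)$. The nodes know the label $\omega_t$ in round $t$.
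\end{assumption}
As in \cite{hy}, weights may be negative. Symmetry and labels are additional requirements. For a network of known period $m$, the round number modulo $m$ serves as the label.

\item \textbf{Averaging protocols.} Node $i$ starts with $x_i\in\RR$, exchanges arbitrary messages with its current neighbors, and outputs $\hat x_i$. The protocol may be nonlinear and randomized. Its \emph{error factor} on a given network is the least $\varepsilon\in[0,\infty]$ such that $\EE\|\hat x-Jx\|^2\le\varepsilon^2\|x-Jx\|^2$ for all $x\in\RR^n$.

\item \textbf{Optimization algorithms.} In each round, a node makes at most one oracle call and communicates once. Algorithms are zero-respecting \cite{carmon}: the queries and messages of a node are supported on coordinates that were nonzero in some oracle answer or message it has received. The output is supported on coordinates that some node has seen in this way.
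\end{itemize}
Our question is the following. \emph{How do the optimal complexities of averaging and of optimization depend on the schedule, and in particular on the number of topologies in it?}

\vspace{1mm}
\noindent\textbf{Notations.}
Whenever $\beta$ appears without an index, all $\beta_j$ equal $\beta$, and $\chi=1/(1-\beta)$. For nonempty $S\subseteq[n]$, let $\one_S$ be its indicator vector, $J_S=\one_S\one_S^\top/|S|$, and $\odds(S)=|S|/(n-|S|)$. A set $\cI_1$ \emph{reaches} $\cI_2$ in a window of consecutive rounds if a message can travel from $\cI_1$ to $\cI_2$ in that window, crossing at most one active edge per round. The effective distance and diameter of \cite{hy} measure the lengths of such windows.

\section{Schedule gain and effective distance}

This section defines the gain and relates it to the speed of messages. The proofs are in Appendix \ref{app:graph}.

\begin{definition}[\sc Gain]
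Let $c_j=1/\beta_j$ and $s_j=(c_j^2-1)^{1/2}$. Index the coordinates of $\RR^{m+1}$ by $0,\dots,m$. Let $B_j$ act on coordinates $(0,j)$ as the hyperbolic rotation $\left(\begin{smallmatrix}c_j&s_j\\ s_j&c_j\end{smallmatrix}\right)$ and fix the others. The gain of $\omega\in[m]^T$ is
\[
\Gamma(\omega)=e_0^\top B_{\omega_T}\cdots B_{\omega_1}e_0 .
\]
\end{definition}

Each $B_j$ is a translation of $m$-dimensional hyperbolic space along one of $m$ perpendicular axes. The gain is the hyperbolic cosine of the distance by which the schedule moves the origin. The next theorem says how small it can be.

\begin{theorem}\label{thm:gain}
Let $\rho$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:rho}
\frac{1-\rho}{1+\rho}\cdot\frac{1-\rho^m}{1+\rho^m}=\frac{1-\beta}{1+\beta},
\qquad\text{equivalently}\qquad \beta=\frac{\rho+\rho^m}{1+\rho^{m+1}} .
\end{equation}
\begin{itemize}
\item[(1)] Every $\omega\in[m]^T$ has $\Gamma(\omega)\ge\frac12(\rho^{-T}+\rho^T)$.
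\item[(2)] Round robin of length $T$ has $\Gamma(\omega)\le\rho^{-T}$.
\item[(3)] We have $\ln(1/\rho)\ge1/D$. If $\beta\ge1/2$, then also $\ln(1/\rho)\le3/D$.
\end{itemize}
\end{theorem}

The gain determines exactly how large two sets can be if one fails to reach the other.

\begin{theorem}\label{thm:sep}
Fix $\omega\in[m]^T$ and write $\Gamma=\Gamma(\omega)$.
\begin{itemize}
\item[(1)] Under Assumption \ref{asp:w}, if $\cI_1,\cI_2$ are disjoint nonempty sets and $\cI_1$ does not reach $\cI_2$ in rounds $1,\dots,T$, then
\begin{equation}\label{eq:sep}
\odds(\cI_1)\,\odds(\cI_2)\le\Gamma^{-2}.
\end{equation}
\item[(2)] Let $\beta_1,\dots,\beta_m$ and $\lambda>0$ be rational. For some $n$ there are a network satisfying Assumption \ref{asp:w} and sets as in (1) with $\odds(\cI_1)=\lambda/\Gamma$ and $\odds(\cI_2)=1/(\lambda\Gamma)$.
\end{itemize}
\end{theorem}

By Theorems \ref{thm:gain} and \ref{thm:sep}, every node reaches every other in any window of $\lceil D\ln(2n)\rceil$ rounds, which bounds the effective diameter. Sets of size $\Omega(n)$ reach each other in $O(D)$ rounds. So the delay $\Omega(\chi)$ that \cite{hy} obtains between such sets cannot be obtained with $o(\chi)$ symmetric matrices.

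The networks in Theorem \ref{thm:sep}(2) have signed weights, and their size depends on $\omega$. For stochastic optimization we need networks of a prescribed size.

\begin{definition}[\sc Sun chain]
Partition $[n]$ into pools $V_1,\dots,V_\ell$, and choose disjoint $k$-element sets $C_{a,1},\dots,C_{a,p}$ in each pool $V_a$. For $j\in[p]$, the graph $G_j$ of the sun chain joins each node of $C_{a,j}$ to all other nodes of $V_a$ and, if $a<\ell$, to all nodes of $C_{a+1,j}$.
\end{definition}

On each pool, $G_j$ is the sun-shaped graph of \cite{hy} with center $C_{a,j}$. When the centers rotate, each pool holds a message for $p$ rounds. The delay is of order $p\ell$, while the inverse spectral gap is $O(p\ell^2)$.

\begin{theorem}\label{thm:chain}
Let $n\ge2$, $m\ge1$ and $\beta\in(0,1)$. There is a network on $n$ nodes with period at most $m$ such that
\begin{itemize}
\item[(1)] its weight matrices satisfy Assumption \ref{asp:w}, have nonnegative entries, and are positive semidefinite;
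\item[(2)] there are disjoint sets $\cI_1,\cI_2$ of at least $n/6$ nodes each, neither of which reaches the other in any window of fewer than $\min\{n,D\}/576$ rounds.
\end{itemize}
\end{theorem}

\section{Lower Bound}

Theorem \ref{thm:sep} yields the lower bound for averaging, and Theorem \ref{thm:chain} yields the one for optimization. Both hold even if the graphs and the whole schedule are known in advance. The proofs are in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:avg-lower}
For all $\beta_1,\dots,\beta_m\in(0,1)$, $\omega\in[m]^T$ and $\varepsilon<1/\Gamma(\omega)$, there is a network with schedule $\omega$ satisfying Assumption \ref{asp:w} on which every $T$-round averaging protocol has error factor greater than $\varepsilon$.
\end{theorem}

\begin{theorem}\label{thm:opt-lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge2$, $m\ge1$, $\beta\in(0,1)$, $\sigma\ge0$, $L,\Delta>0$ and $0<\epsilon^2\le c_0\Delta L$. There are functions, oracles and a network of period at most $m$, satisfying Assumptions \ref{asp:f} and \ref{asp:w}, on which every zero-respecting algorithm with $\EE\|\nabla f(\hat x)\|^2\le\epsilon^2$ needs
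\begin{equation}\label{eq:lower}
T=\Omega\left(\frac{\Delta L\sigma^2}{n\epsilon^4}+\frac{\Delta L}{\epsilon^2}\min\{n,D\}\right)
\end{equation}
rounds.
\end{theorem}

\begin{remark}
The minimum in \eqref{eq:lower} equals $D$ when $\chi\le\max\{n,n^2/m\}$. For $m\ge n$ this is the range $\beta\le1-1/n$ of \cite{hy}. For $m=1$ it is $\beta\le1-1/n^2$, which has the same order as the static range $\beta\le\cos(\pi/n)$ of \cite{yuan}.
\end{remark}

\section{Upper Bound}

Algorithm \ref{alg:ic} keeps two registers for each topology and touches them only while that topology is active. Bold letters denote $n\times d$ matrices whose $i$-th row is stored at node $i$. The proofs are in Appendix \ref{app:upper}.

\begin{algorithm}[t]
\caption{Interleaved Chebyshev gossip, $\mathrm{IC}(\vx,R)$}
\label{alg:ic}
\begin{algorithmic}
\STATE Set $\vu_j=\vv_j=0$ for all $j\in[m]$; every node sets $a=e_0\in\RR^{m+1}$
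\FOR{each of the next $R$ rounds, with active label $j$}
\STATE $\vu\leftarrow\vx+\vv_j$
\STATE $\vv\leftarrow\beta_j^{-1}W_j\vu$ \hfill (the only communication)
\STATE $\vx\leftarrow\vv-\vu_j$
\STATE $(\vu_j,\vv_j)\leftarrow(\vu,\vv)$ and $a\leftarrow B_ja$
\ENDFOR
\RETURN $\vx/a_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:avg-upper}
Under Assumption \ref{asp:w}, if the rounds used by Algorithm \ref{alg:ic} have schedule $\omega$, then its output is $P\vx$ for a matrix $P$ with
\[
PJ=JP=J\qquad\text{and}\qquad\|P-J\|_2\le1/\Gamma(\omega).
\]
\end{theorem}

With Theorem \ref{thm:avg-lower}, this shows that \emph{the minimax error factor for the schedule $\omega$, over networks of all sizes, is exactly $1/\Gamma(\omega)$}. The recursion uses neither future labels nor the horizon, so it is optimal at all times simultaneously. By Theorem \ref{thm:gain},
\begin{equation}\label{eq:worst}
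\rho^T\le\max_{\omega\in[m]^T}\frac1{\Gamma(\omega)}\le\frac{2\rho^T}{1+\rho^{2T}}\le2e^{-T/D}.
\end{equation}

For optimization we use stochastic gradient tracking \cite{xin} with mini-batches, arranged as in MC-DSGT \cite{hy}, and mix with Algorithm \ref{alg:ic}. The result is Algorithm \ref{alg:gt}. Let $b^2$ be a known upper bound on $\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2$.

\begin{algorithm}[t]
\caption{Gradient tracking with interleaved Chebyshev gossip (IC-DSGT)}
\label{alg:gt}
\begin{algorithmic}
\STATE \textbf{Input:} integers $K,R,R_0$. Row $i$ of $\vg^{(k)}$ is the mean of $R$ oracle answers of node $i$ at $x_i^{(k)}$.
\STATE Set $\vx^{(0)}=0$, sample $\vg^{(0)}$, and set $\vh^{(0)}=\mathrm{IC}(\vg^{(0)},R_0)$
\FOR{$k=0,\dots,K-2$}
\STATE $\vx^{(k+1)}=\mathrm{IC}\big(\vx^{(k)}-\frac1{2L}\vh^{(k)},R\big)$
\STATE Sample $\vg^{(k+1)}$ and set $\vh^{(k+1)}=\mathrm{IC}\big(\vh^{(k)}+\vg^{(k+1)}-\vg^{(k)},R\big)$
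\ENDFOR
\RETURN $\hat x=x_i^{(k)}$, with $(i,k)$ uniform on $[n]\times\{0,\dots,K-1\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:opt-upper}
Let Assumptions \ref{asp:f} and \ref{asp:w} hold, let $0<\epsilon^2\le\Delta L$, and put $\Lambda=\max\{1,\min\{n,\sigma^2/(D\epsilon^2)\}\}$. With the parameters in \eqref{eq:par}, Algorithm \ref{alg:gt} achieves $\EE\|\nabla f(\hat x)\|^2\le\epsilon^2$ on every schedule within
\begin{equation}\label{eq:upper}
T=O\left(\frac{\Delta L\sigma^2}{n\epsilon^4}+\frac{\Delta L}{\epsilon^2}D\ln(2\Lambda)+D\ln\Big(1+\frac{b^2}{\Delta L}\Big)\right)
\end{equation}
rounds.
\end{theorem}

The last term pays for initializing the tracker and does not depend on $\epsilon$. Apart from it, \eqref{eq:upper} matches \eqref{eq:lower} for $n\ge D$ within a factor $O(\ln(2\Lambda))$. This factor is $O(\ln n)$ in general and constant when $\sigma^2\le D\epsilon^2$.

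\section{Examples}

\noindent\textbf{No recurrence.}
Write $1/\beta=\cosh\theta$. If the schedule consists of runs of lengths $\tau_1,\tau_2,\dots$ with distinct labels, then $\Gamma=\prod_a\cosh(\tau_a\theta)$. So restarting the Chebyshev recursion at each change is exactly optimal when no topology returns. Plain gossip is exactly optimal when all labels differ.

\vspace{1mm}
\noindent\textbf{Few topologies.}
For $m=2$, equation \eqref{eq:rho} reduces to $\rho+1/\rho=1+1/\beta$. For fixed $m$ and $\beta\to1$ it gives $1-\rho\sim\sqrt{2(1-\beta)/m}$. Thus arbitrary switching between two poorly connected graphs costs only a factor $\sqrt2$ in rounds compared with a static graph.

\vspace{1mm}
\noindent\textbf{Three rounds.}
For $\beta=1/2$, the schedules $123$, $121$, $112$ and $111$ have gains $8$, $11$, $14$ and $26$, so the order of the labels matters. For $121$, Algorithm \ref{alg:ic} applies
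\[
P=\tfrac1{11}\big(8W_1W_2W_1+4W_1^2-I\big).
\]
The network of Theorem \ref{thm:sep}(2) with $\lambda=1$ has $12$ nodes, in layers of sizes $1,3,4,3,1$. The first node reaches $11$ nodes, itself included, and $P$ spreads its value exactly uniformly over them.

\section{Conclusion}
We found the exact minimax error of averaging for every schedule of recurring symmetric topologies. It shows that the network factor in non-convex decentralized learning grows as the square root of the number of topologies until it reaches the time-varying limit. Our method needs the current label, memory for $O(m)$ vectors per node, and a spectral gap in every topology. We have not determined whether less memory suffices. Our optimization bounds also leave the logarithmic terms in \eqref{eq:upper} and the range $n<D$ unresolved.

\appendix

\section{Schedule Gain and Effective Distance}\label{app:graph}

\subsection{Proof of Theorem \ref{thm:gain}}
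The left side of the first equation in \eqref{eq:rho} decreases strictly from $1$ to $0$ on $[0,1]$. Hence $\rho$ exists, is unique, and satisfies $\rho<\beta$. Put $\mu=1/\rho$, $c=1/\beta$ and $s=\sqrt{c^2-1}$. Then \eqref{eq:rho} reads $(\mu-c)(\mu^m-c)=s^2$. With $\tau=(\mu-c)/s>0$, we get
\begin{equation}\label{eq:tau}
c+s\tau=\mu,\qquad c+s/\tau=\mu^m .
\end{equation}

\paragraph{Part (1).}
Let $\alpha=s\tau/\mu$ and $\alpha'=s/(\tau\mu^m)$, both in $(0,1)$. For a positive vector $v\in\RR^{m+1}$ define the weighted geometric mean
\[
\Phi(v)=\Big(v_0^{\alpha'}\prod_{j=1}^mv_j^{\alpha}\Big)^{1/(\alpha'+m\alpha)} .
\]
Let $v^+=B_jv$ and $r=v_j/(\tau v_0)$. By \eqref{eq:tau} and the weighted AM--GM inequality,
\[
\frac{v_0^+}{v_0}=\mu\big(1-\alpha+\alpha r\big)\ge\mu r^{\alpha},\qquad
\frac{v_j^+}{v_j}=\mu^m\big(1-\alpha'+\alpha'r^{-1}\big)\ge\mu^mr^{-\alpha'} .
\]
The powers of $r$ cancel in $\Phi$, so $\Phi(B_jv)\ge\mu\Phi(v)$ for every $j$.

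Each $B_j$ preserves the form $v_0^2-\sum_{i\ge1}v_i^2$. It therefore maps the set $\mathcal K$ of positive vectors with $v_0^2\ge\sum_{i\ge1}v_i^2$ into itself. On $\mathcal K$ we have $\Phi(v)\le v_0$. Let $B=B_{\omega_T}\cdots B_{\omega_1}$. Its first row is the transpose of $B_{\omega_1}\cdots B_{\omega_T}e_0$, so it has the form $(\Gamma,z)$ with $\|z\|^2=\Gamma^2-1$. By Cauchy--Schwarz, $(Bv)_0\le(\Gamma+\sqrt{\Gamma^2-1})v_0$ on $\mathcal K$. For any $v\in\mathcal K$ and $k\ge1$ we obtain
\[
\mu^{kT}\Phi(v)\le\Phi(B^kv)\le(B^kv)_0\le\big(\Gamma+\sqrt{\Gamma^2-1}\big)^kv_0 .
\]
Taking $k$-th roots and letting $k\to\infty$ gives $\Gamma+\sqrt{\Gamma^2-1}\ge\mu^T$, which is (1).

\paragraph{Part (2).}
Apply round robin to $v=(1,\tau,\mu\tau,\dots,\mu^{m-1}\tau)$. By \eqref{eq:tau} and induction, round $t$ changes the coordinates $(0,\omega_t)$ from $(\mu^{t-1},\mu^{t-1}\tau)$ to $(\mu^t,\mu^{t+m-1}\tau)$. Since $e_0\le v$ entrywise and the $B_j$ have nonnegative entries, $\Gamma\le\mu^T$.

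\paragraph{Part (3).}
With $r=\ln(1/\rho)$, equation \eqref{eq:rho} becomes
\[
\tanh(r/2)\tanh(mr/2)=\frac1{(1+\beta)\chi}.
\]
The left side is at most $\min\{r/2,mr^2/4\}$, so $r\ge\max\{1/\chi,1/\sqrt{m\chi}\}=1/D$. If $\beta\ge1/2$, the right side is at most $1/3$, which forces $r/2<1$. Since $\tanh u\ge\frac34\min\{u,1\}$ for $u\ge0$, we get $\min\{r/2,mr^2/4\}\le32/(27\chi)$. Thus $r\le3/D$. \qed

\subsection{Proof of Theorem \ref{thm:sep}}

\paragraph{Part (1).}
Take $P$ from Theorem \ref{thm:avg-upper}, whose proof uses no other result. Since $\cI_1$ does not reach $\cI_2$, we have $\one_{\cI_2}^\top P\one_{\cI_1}=0$. As $P-J=(I-J)(P-J)(I-J)$,
\[
\frac{|\cI_1||\cI_2|}n=\big|\one_{\cI_2}^\top(P-J)\one_{\cI_1}\big|
\le\frac1\Gamma\prod_{a=1,2}\Big(\frac{|\cI_a|(n-|\cI_a|)}n\Big)^{1/2}.
\]
Squaring and rearranging gives \eqref{eq:sep}.

\paragraph{Part (2).}
(Step 1: the layers.) For $0\le t\le T$, let $\xi_t$ and $\eta_t$ be the coordinates of index $0$ of the vectors
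\begin{equation}\label{eq:fb}
B_{\omega_t}\cdots B_{\omega_1}e_0\qquad\text{and}\qquad B_{\omega_{t+1}}\cdots B_{\omega_T}e_0 ,
\end{equation}
respectively. The $B_j$ are symmetric and nonnegative, and $c_j>1$. So $\xi_t$ increases strictly from $1$ to $\Gamma$, and $\eta_t$ decreases strictly from $\Gamma$ to $1$. These numbers are rational, because dividing coordinate $j$ by $s_j$ turns the nontrivial block of $B_j$ into $\left(\begin{smallmatrix}c_j&c_j^2-1\\1&c_j\end{smallmatrix}\right)$. Put
\[
d_t=\lambda\xi_t+\eta_t,\qquad F_t=\lambda\xi_t/d_t .
\]
Then $0<F_0<\dots<F_T<1$. Choose $n$ so that all $nF_t$ are integers. Partition $[n]$ into layers $V_0,\dots,V_{T+1}$ such that $V_{\le t}=V_0\cup\dots\cup V_t$ has $nF_t$ nodes for $t\le T$. The sets $\cI_1=V_0$ and $\cI_2=V_{T+1}$ have the required odds. For $1\le t\le T$,
\begin{equation}\label{eq:w}
|V_t|=\frac{\lambda n\,w_t}{d_{t-1}d_t},\qquad\text{where}\quad w_t=\xi_t\eta_{t-1}-\xi_{t-1}\eta_t>0 .
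\end{equation}

(Step 2: the graphs.) Fix a label $j$. Let $t_1<\dots<t_k$ be the rounds in which it is active, and put $t_0=0$ and $t_{k+1}=T+1$. For $0\le a\le k$ let $S_a=\bigcup_{t=t_a}^{t_{a+1}}V_t$. Let $G_j$ be the union of the cliques on $S_0,\dots,S_k$, and set
\[
W_j=\sum_{a=0}^kJ_{S_a}-\sum_{a=1}^kJ_{V_{t_a}} .
\]
This matrix is symmetric, respects $G_j$, and fixes $\one$. The graph $G_{\omega_t}$ has no edge from a layer below $t$ to a layer above $t$. By induction, a message from $V_0$ is confined to $V_{\le t}$ after round $t$, so $\cI_1$ does not reach $\cI_2$.

It remains to show that $\|W_j-J\|_2\le\beta_j$. If $k=0$, then $W_j=J$. Assume $k\ge1$, and write $c=c_j$ and $s=s_j$.

(Step 3: reduction to a nonnegative matrix.) The matrix $W_j$ annihilates every vector that sums to zero on each layer. So it suffices to bound its eigenvalues on the space $\cH$ of vectors that are constant on each layer and orthogonal to $\one$. This space has dimension $T+1$. For $0\le t\le T$ it contains
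\[
\phi_t=\frac{d_t}{\sqrt{\lambda n}}\big(\one_{V_{\le t}}-F_t\one\big),\qquad
\psi_t=\frac{\sqrt{\lambda n}}{d_t}\Big(\frac{\one_{V_t}}{|V_t|}-\frac{\one_{V_{t+1}}}{|V_{t+1}|}\Big).
\]
We have $\langle\phi_r,\psi_t\rangle=1$ if $r=t$ and $0$ otherwise. These are thus dual bases of $\cH$, and their Gram matrices $Z=(\langle\phi_r,\phi_t\rangle)$ and $M=(\langle\psi_r,\psi_t\rangle)$ are inverse to each other. The matrix $M$ is tridiagonal. Direct computation and \eqref{eq:w} give
\[
Z_{rt}=\frac{d_rd_t}{\lambda}F_r(1-F_t)=\xi_r\eta_t\quad(r\le t),\qquad M_{t-1,t}=-\frac1{w_t}.
\]
Split $\{0,\dots,T\}$ into the blocks $\{t_a,\dots,t_{a+1}-1\}$, $0\le a\le k$. Write $M=M_\circ-N$, where $M_\circ$ is the block diagonal part. In the standard basis of $\RR^{T+1}$,
\[
N=\sum_{a=1}^k\frac1{w_{t_a}}\big(e_{t_a-1}e_{t_a}^\top+e_{t_a}e_{t_a-1}^\top\big).
\]
The $\psi_t$ of block $a$ span the vectors in $\cH$ supported on $S_a$. The orthogonal projector onto their span is $\Pi_a=\sum_{t=t_a}^{t_{a+1}}J_{V_t}-J_{S_a}$. Summing over $a$ shows that $W_j=I-\sum_a\Pi_a$ on $\cH$. With $\Psi=[\psi_0,\dots,\psi_T]$, we also have $\sum_a\Pi_a=\Psi M_\circ^{-1}\Psi^\top$. Therefore
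\[
W_j\Psi=\Psi(I-M_\circ^{-1}M)=\Psi M_\circ^{-1}N .
\]
So $W_j$ acts on $\cH$ as the block Jacobi matrix $M_\circ^{-1}N$. A symmetric positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \cite[Chapter 3]{varga}. This applies to $M_\circ$, and hence $M_\circ^{-1}N$ is entrywise nonnegative.

(Step 4: a positive eigenvector.) Let $g=\sum_{a=1}^k(e_{t_a-1}+e_{t_a})$ and $h=Zg$. All entries of $h$ are positive. Let $y_t$ and $z_t$ be the coordinates of index $j$ of the two vectors in \eqref{eq:fb}. Then $y_0=z_T=0$, and both sequences are unchanged from $t-1$ to $t$ unless $\omega_t=j$. If $\omega_t=j$, the definition of $B_j$ gives
\begin{equation}\label{eq:yz}
\begin{aligned}
sy_{t-1}&=\xi_t-c\xi_{t-1},&\qquad sy_t&=c\xi_t-\xi_{t-1},\\
sz_{t-1}&=c\eta_{t-1}-\eta_t,& sz_t&=\eta_{t-1}-c\eta_t .
\end{aligned}
\end{equation}
In particular, $s(y_t-y_{t-1})=(c-1)(\xi_{t-1}+\xi_t)$ and $s(z_{t-1}-z_t)=(c-1)(\eta_{t-1}+\eta_t)$. Telescoping, we find for every $r$ that
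\[
(c-1)h_r=(c-1)\Big[\eta_r\sum_{t\le r,\ \omega_t=j}(\xi_{t-1}+\xi_t)+\xi_r\sum_{t>r,\ \omega_t=j}(\eta_{t-1}+\eta_t)\Big]=s(\eta_ry_r+\xi_rz_r).
\]
Substituting \eqref{eq:yz} yields $(c-1)h_{t-1}=(c-1)h_t=w_t$ whenever $\omega_t=j$. Hence $(c-1)Nh=g=Mh=M_\circ h-Nh$, that is,
\[
M_\circ^{-1}Nh=\beta_jh .
\]
After conjugation by $\mathrm{diag}(h)$, the nonnegative matrix $M_\circ^{-1}N$ has all row sums equal to $\beta_j$. Its spectral radius is therefore $\beta_j$. Since $W_j$ is symmetric, $\|W_j-J\|_2=\beta_j$. \qed

\subsection{Proof of Theorem \ref{thm:chain}}
Let $E=\min\{n,D\}$. If $E<288$, take the static complete graph with weight matrix $J$, and two disjoint sets of $\lfloor n/2\rfloor$ nodes. Assume now that $E\ge288$.

(Step 1: parameters.) Set
\[
p=\min\{m,\lfloor E/288\rfloor\},\qquad q=\lfloor E/(288p)\rfloor,\qquad\ell=3q,\qquad k=\lfloor n/(p\ell)\rfloor .
\]
These are positive integers, and $pq\ge E/576$. If $p=m$, then $288pq^2\le E^2/(288m)\le\chi$. Otherwise $q=1$ and $288pq^2\le E\le\chi$. In both cases $32p\ell^2\le\chi$. Split $[n]$ into $\ell$ pools whose sizes differ by at most one. Each size lies in $[pk,2pk]$, so we can form a sun chain on these pools. Run $G_1,\dots,G_p$ in round robin. Let $\cI_1$ consist of the first $q$ pools and $\cI_2$ of the last $q$. Each has at least $qpk\ge n/6$ nodes.

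(Step 2: spectral gap.) In $G_j$, give weight $1/(2|V_a|)$ to each edge inside $V_a$, and weight $1/(4k)$ to each edge between pools. Weighted degrees are at most $1$, so the Laplacian satisfies $0\preceq\mathcal L_j\preceq2I$. Thus $W_j=I-\mathcal L_j/2$ is nonnegative and positive semidefinite.

For $x\in\RR^n$, write $x^\top\mathcal L_jx=\cE_{\rm in}+\cE_{\rm out}$ according to the two kinds of edges. Let $\bar x_a$ be the mean of $x$ on $C_{a,j}$. Jensen's inequality gives
\[
\sum_a\sum_{i\in V_a}(x_i-\bar x_a)^2\le\frac1k\sum_a\sum_{i\in V_a}\sum_{i'\in C_{a,j}}(x_i-x_{i'})^2\le8p\,\cE_{\rm in},
\qquad
\sum_{a<\ell}(\bar x_a-\bar x_{a+1})^2\le\frac4k\,\cE_{\rm out}.
\]
By Cauchy--Schwarz, $(\bar x_a-\bar x_1)^2\le4\ell\,\cE_{\rm out}/k$. Since $n\le2pk\ell$,
\[
\|x-Jx\|^2\le\sum_i(x_i-\bar x_1)^2\le16p\,\cE_{\rm in}+\frac{8n\ell}k\,\cE_{\rm out}\le16p\ell^2\,x^\top\mathcal L_jx .
\]
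Hence $\|W_j-J\|_2\le1-1/(32p\ell^2)\le\beta$.

(Step 3: delay.) Start a message in $\cI_1$ at any time. Suppose that it first enters a pool $V_a$, with $q<a\le2q$, in round $t$. After that round, only $C_{a,\omega_t}$ can hold it within $V_a$. We claim that for $0\le r<p$, after round $t+r$, it is confined within $V_a$ to $C_{a,\omega_t}\cup\dots\cup C_{a,\omega_{t+r}}$ and has not entered $V_{a+1}$.

Indeed, if this holds for $r-1$, then the active center $C_{a,\omega_{t+r}}$ does not hold the message when round $t+r$ begins. Every active edge that meets $V_a$ has an endpoint in this center. So no other node of $V_a$, and no node of $V_{a+1}$, newly receives the message in that round.

Crossing the $q$ middle pools thus takes at least $pq\ge E/576$ rounds. The opposite direction is symmetric. \qed

\section{Lower Bound}\label{app:lower}

\subsection{Proof of Theorem \ref{thm:avg-lower}}
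The gain is continuous in $\beta_1,\dots,\beta_m$, and decreasing a $\beta_j$ only strengthens Assumption \ref{asp:w}. We may therefore assume that all $\beta_j$ are rational. Take the network of Theorem \ref{thm:sep}(2) and a protocol with finite error factor.

On input $0$, the protocol outputs $0$ almost surely. Run it on $x=\one_{\cI_1}$ with the same randomness. The nodes of $\cI_2$ see the same messages as before, so they again output $0$. With $F=|\cI_1|/n$, the squared error factor is at least
\[
\frac{|\cI_2|F^2}{nF(1-F)}=\frac{|\cI_2|}n\,\odds(\cI_1)=\frac{\lambda}{\Gamma(1+\lambda\Gamma)} .
\]
This tends to $\Gamma^{-2}$ as $\lambda\to\infty$. \qed

\subsection{Proof of Theorem \ref{thm:opt-lower}}
Let $\prog(x)$ be the largest index of a nonzero coordinate of $x$, with $\prog(0)=0$. We use two known results. The second concerns the chain function of \cite{carmon}, split into its even and odd links.

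\begin{lemma}[Theorem 1 of \cite{arjevani}]\label{lem:stoch}
There are absolute constants $c,c'>0$ with the following property. For $\epsilon^2\le c'\Delta L$, there are an $L$-smooth $f$ with $f(0)-\inf f\le\Delta$ and an unbiased oracle of variance at most $\sigma^2$ on which every sequential zero-respecting algorithm needs at least $c\Delta L\sigma^2/\epsilon^4$ queries to query a point with $\EE\|\nabla f\|\le\epsilon$.
\end{lemma}

\begin{lemma}[Lemma 2 of \cite{arjevani} and Lemma 4 of \cite{hcyy}]\label{lem:chain}
There are absolute constants $\ell_0,\Delta_0$ such that for every $d$ there are $\ell_0$-smooth $h_1,h_2:\RR^d\to\RR$ with the following properties, where $h=(h_1+h_2)/2$.
\begin{enumerate}
\item $h(0)-\inf h\le\Delta_0d$, and $\|\nabla h(x)\|\ge1$ whenever $\prog(x)<d$.
\item If $\prog(x)\le r$, then $\prog(\nabla h_a(x))\le r+1$. If also $a\equiv r\pmod2$, then $\prog(\nabla h_a(x))\le r$.
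\end{enumerate}
\end{lemma}

Both instances below use the network of Theorem \ref{thm:chain}. The harder of the two proves \eqref{eq:lower}.

\paragraph{Instance 1.}
Give every node the function and oracle of Lemma \ref{lem:stoch}. One zero-respecting machine can simulate $T$ rounds and then query $\hat x$, using at most $nT+1$ queries. Hence $nT+1\ge c\Delta L\sigma^2/\epsilon^4$. If the right side is at least $2$, this gives the first term of \eqref{eq:lower}. Otherwise that term is $O(1)$ and is absorbed by the second.

\paragraph{Instance 2.}
Use exact gradients. Let $d=\lfloor\Delta L/(6\ell_0\Delta_0\epsilon^2)\rfloor$, which is at least $2$ for small $c_0$, and let $\kappa^2=3\ell_0\Delta/(L\Delta_0d)$. Define
\[
f_i(x)=\frac n{2|\cI_a|}\cdot\frac{L\kappa^2}{3\ell_0}\,h_a(x/\kappa)\quad\text{for }i\in\cI_a,\ a=1,2,
\]
and $f_i=0$ for all other nodes. Since $n/(2|\cI_a|)\le3$, each $f_i$ is $L$-smooth. Moreover $f(x)=\frac{L\kappa^2}{3\ell_0}h(x/\kappa)$, so $f(0)-\inf f\le\Delta$. Whenever $\prog(x)<d$,
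\[
\|\nabla f(x)\|^2\ge\frac{\Delta L}{3\ell_0\Delta_0d}\ge2\epsilon^2 .
\]
Call the largest coordinate that a node has seen its progress. An oracle call can raise the progress of a node to $r$ only from $r-1$, and only if the node lies in the set $\cI_a$ with $a\equiv r\pmod 2$. Therefore, for $r\ge1$, one of $\cI_1,\cI_2$ must reach the other between the first occurrences of progress $r$ and $r+1$ in the network. Attaining progress $d$ takes at least $(d-1)\min\{n,D\}/576$ rounds, which gives the second term of \eqref{eq:lower}. \qed

\section{Upper Bound}\label{app:upper}

\subsection{Proof of Theorem \ref{thm:avg-upper}}
The algorithm treats the $d$ columns separately, so let $d=1$. Put $A_j=W_j/\beta_j$ and $Q_j=I-A_j^2$. The registers always satisfy $v_j=A_ju_j$. A round with label $j$ is therefore the linear map
\begin{equation}\label{eq:step}
x^+=A_jx-Q_ju_j,\qquad u_j^+=x+A_ju_j .
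\end{equation}
All $A_j$ preserve both $\mathrm{span}(\one)$ and $\one^\perp$. We consider inputs from these two subspaces in turn.

On $\mathrm{span}(\one)$ we have $A_j=c_j$ and $Q_j=-s_j^2$, so \eqref{eq:step} acts on $(x,s_1u_1,\dots,s_mu_m)$ as $B_j$. The input $\one$ thus becomes $\Gamma(\omega)\one$. The final value of $a_0$ is also $\Gamma(\omega)$, so $P\one=\one$.

For an input in $\one^\perp$, all registers stay in $\one^\perp$, where every $Q_j$ is positive semidefinite. The matrices $A_j$ and $Q_j$ are symmetric and commute. So the cross terms cancel when we expand \eqref{eq:step}, and
\begin{align*}
\|x^+\|^2+\langle u_j^+,Q_ju_j^+\rangle
&=\langle x,(A_j^2+Q_j)x\rangle+\langle u_j,Q_j(Q_j+A_j^2)u_j\rangle\\
&=\|x\|^2+\langle u_j,Q_ju_j\rangle .
\end{align*}
The other registers do not change. Hence
\[
\|x\|^2+\sum_{j=1}^m\langle u_j,Q_ju_j\rangle
\]
is conserved, whichever label is active. The sum over $j$ starts at zero and is never negative, so $\|x\|$ never exceeds its initial value. After division by $\Gamma(\omega)$, we see that $P$ maps $\one^\perp$ into itself with norm at most $1/\Gamma(\omega)$. \qed

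\subsection{Proof of Theorem \ref{thm:opt-upper}}
Choose
\begin{equation}\label{eq:par}
K=\Big\lceil\frac{18\Delta L}{\epsilon^2}\Big\rceil,\quad
R=\Big\lceil\max\Big\{\frac{4\sigma^2}{n\epsilon^2},\,D\ln(30\Lambda)\Big\}\Big\rceil,\quad
R_0=R+\Big\lceil D\ln\Big(1+\frac{b^2}{\Delta L}\Big)\Big\rceil .
\end{equation}
The algorithm uses at most $R_0+3KR$ rounds, which is of the order \eqref{eq:upper}. By Theorem \ref{thm:avg-upper} and \eqref{eq:worst}, every call of length $R$ preserves the mean and contracts disagreement by $\delta=2e^{-R/D}\le1/(15\Lambda)$. The first call contracts it by $\delta_0=2e^{-R_0/D}\le\delta$, and $6\delta_0^2b^2\le\Delta L$.

Bars denote means over the nodes. Put $\Pi=I-J$, $\nu^2=\sigma^2/R$, and
\[
X_k=\frac{L^2}n\EE\|\Pi\vx^{(k)}\|_F^2,\qquad
H_k=\frac1n\EE\|\Pi\vh^{(k)}\|_F^2,\qquad
U_k=\EE\Big\|\frac1n\sum_i\nabla f_i(x_i^{(k)})\Big\|^2 .
\]
Let $S_k=X_k+H_k$. All sums over $k$ below run over $0\le k<K$.

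\paragraph{Descent.}
Mean preservation gives $\bar h^{(k)}=\bar g^{(k)}$ and $\bar x^{(k+1)}=\bar x^{(k)}-\bar g^{(k)}/(2L)$. We also use this formula to define $\bar x^{(K)}$. Given the past, $\bar g^{(k)}$ has mean $u=\frac1n\sum_i\nabla f_i(x_i^{(k)})$ and variance at most $\nu^2/n$. Moreover $\EE\|u-\nabla f(\bar x^{(k)})\|^2\le X_k$. Smoothness and the identity $2\langle v,u\rangle=\|v\|^2+\|u\|^2-\|v-u\|^2$ give
\[
\EE\|\nabla f(\bar x^{(k)})\|^2+\frac{U_k}2\le4L\,\EE\big[f(\bar x^{(k)})-f(\bar x^{(k+1)})\big]+X_k+\frac{\nu^2}{2n}.
\]
Also $\frac1n\sum_i\EE\|\nabla f(x_i^{(k)})\|^2\le2\EE\|\nabla f(\bar x^{(k)})\|^2+2X_k$. Summing over $k$ yields
\begin{equation}\label{eq:descent}
K\,\EE\|\nabla f(\hat x)\|^2\le8\Delta L+\frac{K\nu^2}n+4\sum_kS_k-\sum_kU_k .
\end{equation}

\paragraph{Consensus error.}
The update of $\vx$ gives $X_{k+1}\le\delta^2(2X_k+H_k/2)\le2\delta^2S_k$. Separating the mean from the disagreement,
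\[
\frac{L^2}n\EE\|\vx^{(k+1)}-\vx^{(k)}\|_F^2\le2X_{k+1}+2X_k+\frac{U_k+\nu^2}4 .
\]
The input to the update of $\vh$ is the sum of $\vh^{(k)}$, two noise terms, and a difference of exact gradients. Therefore
\[
H_{k+1}\le4\delta^2\Big(H_k+2\nu^2+2X_{k+1}+2X_k+\frac{U_k+\nu^2}4\Big).
\]
Adding the bounds on $X_{k+1}$ and $H_{k+1}$ gives
\[
S_{k+1}\le\delta^2(10+16\delta^2)S_k+\delta^2U_k+9\delta^2\nu^2\le\tfrac14S_k+\delta^2U_k+9\delta^2\nu^2 .
\]
Hence $\sum_kS_k\le\frac43\big(S_0+\delta^2\sum_kU_k+9K\delta^2\nu^2\big)$, where $S_0=H_0\le\delta_0^2(b^2+\nu^2)$.

\paragraph{Combining the bounds.}
Insert this into \eqref{eq:descent}. The coefficient of $\sum_kU_k$ is $16\delta^2/3-1<0$, so
\[
\EE\|\nabla f(\hat x)\|^2\le\frac{8\Delta L+6\delta_0^2b^2}K+\frac{\nu^2}n+54\delta^2\nu^2
\le\frac{\epsilon^2}2+\frac{\epsilon^2}4+\frac{\nu^2}{4\Lambda}.
\]
Finally, $\nu^2/\Lambda\le\epsilon^2$. If $\Lambda=n$, this follows from $R\ge4\sigma^2/(n\epsilon^2)$. Otherwise $\Lambda\ge\sigma^2/(D\epsilon^2)$, and it follows from $R\ge D$. \qed

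\end{document}
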